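\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage, parskip, bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\by}{\bm{y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\tPi}{\tilde{\Pi}}

\title{A short proof of posterior contraction for the\\ multivariate spike-and-slab LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Shen and Deshpande's posterior contraction theorem for the multivariate spike-and-slab LASSO (mSSL), in which a sparse $p \times q$ coefficient matrix and a sparse $q \times q$ precision matrix are estimated jointly.
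The proof uses no tests, sieves, covering numbers or Kullback--Leibler neighborhoods, and it invokes no general contraction theorem.
Instead, we bound every density in the model pointwise by a multiple of the prior mixture of densities, and we check by one-dimensional integration that a small power of the multiplier has a moderate prior mean.
Contraction then follows from H\"older's inequality.
Under the original assumptions, we recover the rates for the log-affinity, the regression function, the precision matrix and the coefficients, each with an exponential bound on the expected posterior tail.
The rates also hold without the lower bound that was imposed on the eigenvalues of the precision matrix under the prior.
\end{abstract}

\section{Introduction}

Consider independent responses $\by_1,\dots,\by_n \in \R^q$ that depend on fixed covariates $\bx_1,\dots,\bx_n \in \R^p$ through
\begin{equation}
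\label{eq:model}
\by_i \sim \N(B^\top \bx_i, \Omega^{-1}).
\end{equation}
Both the coefficient matrix $B = (\beta_{j,k})$ and the residual precision matrix $\Omega = (\omega_{k,k'})$ are unknown, and $p$ and $q$ grow with $n$.
The multivariate spike-and-slab LASSO (mSSL) of \citet{Deshpande2019} encourages sparsity in both matrices by giving their entries Laplace mixture priors.

\citet{Shen2022} studied the large-sample behavior of this procedure.
Suppose that the true $B_0$ has at most $s_0^B$ non-zero entries and that the true $\Omega_0$ has at most $s_0^\Omega$ non-zero entries above its diagonal.
Their main result (Theorems 1 and 2 and Corollary 1 of that paper) is that the posterior contracts at the rate
\[
\epsilon_n = \sqrt{s^\star \log(\max\{p,q\})/n}, \qquad s^\star = \max\{q, s_0^B, s_0^\Omega\}.
\]
Their argument uses six lemmas to verify the hypotheses of a general theorem based on hypothesis tests.

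Here we derive the same conclusions from two elementary lemmas.
The difficulty in any such proof is that a likelihood ratio has mean one, however far the parameter is from the truth.
Any power of it between zero and one, on the other hand, has a mean that decays exponentially in the log-affinity.
So we split off a small power of the likelihood and bound that factor by the prior mixture of all likelihoods.
The bound is deterministic and holds throughout the support of the prior.
At the true parameter, the same bound controls the denominator of the posterior.

Section~\ref{sec:background} recalls the prior and the earlier work on which we draw.
Section~\ref{sec:contraction} contains the proof, and Section~\ref{sec:comparison} compares it with the original.
In Section~\ref{sec:floor} we remove the eigenvalue restriction from the prior.
Section~\ref{sec:discussion} notes some limitations.

\section{Background}
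\label{sec:background}

\subsection{The mSSL prior}

Write $\vt = (B,\Omega)$, $Q = q(q-1)/2$ and $\psi_\lambda(x) = \frac{\lambda}{2}e^{-\lambda|x|}$.
Let $\tPi$ be the law under which $\Omega$ is symmetric and the free entries of $\vt$ are independent, with
\[
\beta_{j,k} \sim \theta\psi_{\lambda_1} + (1-\theta)\psi_{\lambda_0}, \qquad
\omega_{k,k'} \sim \eta\psi_{\xi_1} + (1-\eta)\psi_{\xi_0} \quad (k<k'), \qquad
\omega_{k,k} \sim \text{Exp}(\text{rate } \xi_1).
\]
The components with rates $\lambda_1$ and $\xi_1$ are the slabs, and those with rates $\lambda_0$ and $\xi_0$ are the spikes.
As in \citet{Shen2022}, the weights $\theta$ and $\eta$ are non-random, and the prior $\Pi$ is $\tPi$ conditioned on $\mathcal{T} = \{\vt : \Omega \succ \tau I\}$ for a small constant $\tau > 0$.

Let $X$ and $Y$ be the matrices with rows $\bx_i^\top$ and $\by_i^\top$, and put $\|A\|_\Omega^2 = \tr(A\Omega A^\top)$.
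The density of $Y$ and the posterior are
\begin{equation}
\label{eq:posterior}
f_\vt(y) = (2\pi)^{-nq/2}|\Omega|^{n/2}e^{-\|y - XB\|_\Omega^2/2}, \qquad
\Pi(\mathcal{A} \mid Y) = \frac{\int_{\mathcal{A}\cap\mathcal{T}} f_\vt(Y)\,d\tPi(\vt)}{\int_{\mathcal{T}} f_\vt(Y)\,d\tPi(\vt)}.
\end{equation}
The constant $\tPi(\mathcal{T})$ has canceled, so all our prior calculations concern the product measure $\tPi$.

\subsection{Spike-and-slab asymptotics \& contraction without tests}

\citet{RockovaGeorge2018} obtained contraction rates for the single-outcome spike-and-slab LASSO.
We borrow their measure of sparsity, which counts the entries lying beyond the point where the weighted spike and slab densities cross.
\citet{Ning2020} treated model~\eqref{eq:model} with point-mass spikes, proving contraction in log-affinity first and then converting it to matrix norms.
\citet{Shen2022} followed that plan, as did \citet{Shen2022cg} for chain graph models, and we keep the same two stages.
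All three papers handle the first stage with tests on a sieve \citep[see][Chapter 8]{Ghosal2017}.
For a single outcome with known variance and point-mass spikes, a union bound over supports can replace the tests; \citet{Li2026} give a recent argument of this kind.

There is also a general literature on contraction without tests.
For fractional posteriors, which raise the likelihood to a power below one, prior mass near the truth suffices \citep{WalkerHjort2001, Zhang2006, Bhattacharya2019}.
For the ordinary posterior, one can cover the model by small sets $\Gamma_j$ and bound a sum of the form $\sum_j \Pi(\Gamma_j)^{1-\alpha}$ \citep{Zhang2006, Walker2007, Xing2008}; see also \citet{Kruijer2013}.
Such summability conditions go back to \citet{BarronCover1991}.
The closest precedent for our argument is Corollary 3.3 of \citet{Zhang2006}, which uses a pointwise upper bound for the densities in each $\Gamma_j$.

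Our proof is a continuous version of this idea that needs no cover.
If a discrete prior gives mass $\pi_j$ to the density $f_j$, then $f_j \le \pi_j^{-1}\sum_l \pi_l f_l$, and $\sum_j \pi_j^{1-\alpha}$ is the $\alpha$-th prior moment of the multiplier $\pi_j^{-1}$.
Lemmas~\ref{lem:domination} and~\ref{lem:moment} are the mSSL counterparts of these two observations.
Pointwise bounds of the first kind are known in online learning as regret bounds for Bayesian mixtures \citep[e.g.,][]{KakadeNg2004}.
To obtain ours, we dominate a Gaussian density by slightly wider ones, a familiar device in bracketing calculations \citep[e.g.,][]{Genovese2000}.

\section{Asymptotic theory of mSSL}

Let the data follow~\eqref{eq:model} with parameter $\vt_0 = (B_0,\Omega_0)$, and write $f_0$, $\P_0$ and $\E_0$ for the corresponding density, probability and expectation.
We use $\|\cdot\|_\infty$ for the largest absolute entry of a matrix.
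The assumptions are those of \citet{Shen2022}, with fixed constants $a_1, a, a', b > 0$, $b' > 1/2$ and $b_1 > b_2 > 0$.
\begin{description}
\item[A1] $b_1^{-1} I \preceq \Omega_0 \preceq b_2^{-1} I$.
\item[A2] $\|B_0\|_\infty < a_1$.
\item[A3] $\log n \lesssim \log q$ and $\epsilon_n \to 0$.
\item[A4] $(1-\theta)/\theta \asymp (pq)^{2+a'}$, $\lambda_0 \asymp N^{2+b'}$ and $\lambda_1 \asymp 1/n$, where $N = \max\{n,pq\}$.
\item[A5] $(1-\eta)/\eta \asymp Q^{2+a}$, $\xi_0 \asymp K^{4+b}$ and $\xi_1 \asymp 1/K$, where $K = \max\{n,Q\}$.
\end{description}
Their A3 also includes $\log n \lesssim \log p$, which we do not need.
Two further conventions are used in the proof of their Lemma 1.
First, $\tau < 1/b_1$, so that $\vt_0 \in \mathcal{T}$; we assume the same.
Second, the columns of $X$ have norm $\sqrt{n}$; we assume only that $\|X\|_F^2 \le np$.

Throughout, $\sup_{\vt_0}$ ranges over all parameters that satisfy A1 and A2 and have sparsity at most $s_0^B$ and $s_0^\Omega$.
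Inequalities are asserted for all sufficiently large $n$.
Neither the threshold for $n$ nor any constant depends on $\vt$ or $\vt_0$.
Note that A3 forces $q \to \infty$, and hence $n\epsilon_n^2 \to \infty$.

\subsection{Posterior contraction of the mSSL}
\label{sec:contraction}

The average log-affinity is $\rho(\vt) = -n^{-1}\log\int\sqrt{f_\vt f_0}$.
With $\bar\Sigma = (\Omega^{-1} + \Omega_0^{-1})/2$, the Gaussian integral gives
\begin{equation}
\label{eq:rho}
\rho(\vt) = -\log\frac{|\Omega^{-1}|^{1/4}|\Omega_0^{-1}|^{1/4}}{|\bar\Sigma|^{1/2}} + \frac{1}{8n}\sum_{i=1}^n \bx_i^\top(B-B_0)\bar\Sigma^{-1}(B-B_0)^\top\bx_i.
\end{equation}

\begin{theorem}[Contraction in log-affinity]
\label{thm:affinity}
If A1--A5 hold, then for some constant $M$,
\[
\sup_{\vt_0}\E_0\Pi\left(\rho(\vt) \ge M\epsilon_n^2 \mid Y\right) \le e^{-n\epsilon_n^2} \longrightarrow 0.
\]
\end{theorem}

We need some notation for the two lemmas.
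The weighted spike and slab densities cross at
\[
\delta_\beta = \frac{1}{\lambda_0-\lambda_1}\log\frac{(1-\theta)\lambda_0}{\theta\lambda_1} \asymp \frac{\log N}{N^{2+b'}},
\qquad
\delta_\omega = \frac{1}{\xi_0-\xi_1}\log\frac{(1-\eta)\xi_0}{\eta\xi_1} \asymp \frac{\log K}{K^{4+b}}.
\]
Outside $[-\delta_\beta,\delta_\beta]$, the density of $\beta_{j,k}$ under $\tPi$ is therefore at most $2\theta\psi_{\lambda_1}$.
Likewise, outside $[-\delta_\omega,\delta_\omega]$ the density of an off-diagonal $\omega_{k,k'}$ is at most $2\eta\psi_{\xi_1}$.
Assumptions A3--A5 also give
\begin{align}
4n^2p^2q\,\delta_\beta^2 &\le \xi_1 \le 1, & 2q\delta_\omega &\le n^{-3}, \label{eq:narrow}\\
\log\frac{2}{\theta\lambda_1\delta_\beta} &\lesssim \log(pq), & \log\frac{2}{\eta\xi_1\delta_\omega} &\lesssim \log q, \label{eq:poly}\\
pq\,(\lambda_1\delta_\beta + \theta\sqrt{pq}) &\to 0, & Q\,(\xi_1\delta_\omega + \eta\sqrt{q}) &\to 0. \label{eq:rare}
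\end{align}
Indeed, \eqref{eq:narrow} holds because $n^2p^2qK \le N^5$, $b' > 1/2$ and $n^3q \le K^4$.
Line~\eqref{eq:poly} holds because $\log N \lesssim \log(pq)$ and $\log K \lesssim \log q$.
Line~\eqref{eq:rare} follows from $\delta_\beta, \theta \lesssim (pq)^{-2}$ and $\delta_\omega, \eta \lesssim Q^{-2}$.

Let $\nu_\beta = \#\{(j,k) : |\beta_{j,k}| > \delta_\beta\}$ and $\nu_\omega = \#\{k<k' : |\omega_{k,k'}| > \delta_\omega\}$.
We define the \emph{cost} of $\vt$ to be
\[
c(\vt) = \nu_\beta\log(pq) + (\nu_\omega + q)\log q + \lambda_1\sum_{j,k}|\beta_{j,k}| + \xi_1\sum_{k\le k'}|\omega_{k,k'}|.
\]
The true parameter has at most $3s^\star$ non-zero free entries, and A1 and A2 bound them all.
Hence $c(\vt_0) \lesssim n\epsilon_n^2$.

Lemma~\ref{lem:domination} bounds each likelihood by the prior mixture, with a multiplier governed by the cost.

\begin{lemma}[Domination by the mixture]
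\label{lem:domination}
There is a constant $C \ge 1$ such that, for every $\vt \in \mathcal{T}$ and every $y \in \R^{n\times q}$,
\[
f_\vt(y) \le e^{Cc(\vt)}\int_{\{\Omega' \succeq (1-3/n)\Omega\}} f_{\vt'}(y)\,d\tPi(\vt').
\]
\end{lemma}

\begin{proof}
Let $\mathcal{U}$ be the box of parameters $\vt' = (B',\Omega')$ with
\[
\|B' - B\|_\infty \le 2\delta_\beta, \qquad \|\Omega' - (1-2/n)\Omega\|_\infty \le 2\delta_\omega.
\]
We bound from below both the likelihood on $\mathcal{U}$ and the mass of $\mathcal{U}$.

Take $\vt' \in \mathcal{U}$.
By~\eqref{eq:narrow}, $\Omega' - (1-2/n)\Omega$ has operator norm at most $2q\delta_\omega \le \tau/n$, so
\[
(1-3/n)\Omega \preceq \Omega' \preceq (1-1/n)\Omega.
\]
The left inequality puts $\mathcal{U}$ inside the domain of integration and gives $|\Omega'|^{n/2} \ge e^{-2q}|\Omega|^{n/2}$.
The right inequality, together with $(1-1/n)(u+v)^2 \le u^2 + nv^2$, gives
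\[
\|y - XB'\|_{\Omega'}^2 \le \|y - XB\|_\Omega^2 + n\|X(B'-B)\|_\Omega^2.
\]
The last term is at most $n\|X\|_F^2\|B'-B\|_F^2\tr\Omega \le 4n^2p^2q\,\delta_\beta^2\tr\Omega \le \xi_1\tr\Omega$.
Therefore
\begin{equation}
\label{eq:box-likelihood}
f_{\vt'}(y) \ge e^{-2q - \xi_1\tr\Omega}f_\vt(y) \ge e^{-c(\vt)}f_\vt(y).
\end{equation}

The mass $\tPi(\mathcal{U})$ is the product of the masses of the sides of the box.
If $|\beta_{j,k}| \le \delta_\beta$, the corresponding side contains $[-\delta_\beta,\delta_\beta]$ and has mass at least $1-2\theta$.
Otherwise, the side overlaps the segment from $0$ to $\beta_{j,k}$ in an interval of length at least $\delta_\beta$.
The slab alone then gives it mass at least $\frac12\theta\lambda_1\delta_\beta e^{-\lambda_1|\beta_{j,k}|}$.
The same two bounds hold for the entries of $\Omega$, with $(\eta,\xi_1,\delta_\omega)$ in place of $(\theta,\lambda_1,\delta_\beta)$, because each side is centered between $0$ and $\omega_{k,k'}$.
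Diagonal entries fall in the second case, since they exceed $\tau > \delta_\omega$ and their density exceeds $\eta\psi_{\xi_1}$ on $(0,\infty)$.
Thus
\begin{equation}
\label{eq:box-mass}
\tPi(\mathcal{U}) \ge (1 - 2pq\theta - 2Q\eta)\left(\frac{\theta\lambda_1\delta_\beta}{2}\right)^{\nu_\beta}\left(\frac{\eta\xi_1\delta_\omega}{2}\right)^{\nu_\omega+q}e^{-c(\vt)} \ge e^{-(C-1)c(\vt)}
\end{equation}
for some constant $C$, by~\eqref{eq:poly} and~\eqref{eq:rare}.
Integrating~\eqref{eq:box-likelihood} over $\mathcal{U}$ finishes the proof.
\end{proof}

Lemma~\ref{lem:moment} says that costly parameters are rare under the prior.

\begin{lemma}[Prior moment of the cost]
\label{lem:moment}
$\int e^{c(\vt)/2}\,d\tPi(\vt) \le q^q$.
\end{lemma}

\begin{proof}
Apart from the constant $q^{q/2}$, the integral is a product over the free entries.
An entry of $B$ contributes at most
\[
e^{\lambda_1\delta_\beta} + \sqrt{pq}\int e^{\lambda_1|x|/2}\,2\theta\psi_{\lambda_1}(x)\,dx = e^{\lambda_1\delta_\beta} + 4\theta\sqrt{pq} \le e^{\lambda_1\delta_\beta + 4\theta\sqrt{pq}}.
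\]
In the same way, an off-diagonal entry of $\Omega$ contributes at most $e^{\xi_1\delta_\omega + 4\eta\sqrt{q}}$.
A diagonal entry contributes exactly $2$.
By~\eqref{eq:rare}, the integral is at most $q^{q/2}\,2^q\,e^{o(1)} \le q^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affinity}]
Since $c(\vt_0) \lesssim n\epsilon_n^2$, we can fix a constant $C_0$ with $e^{Cc(\vt_0)}q^q \le e^{C_0n\epsilon_n^2}$.
Because $(1-3/n)\Omega_0 \succ \tau I$, Lemma~\ref{lem:domination} at $\vt_0$ bounds the denominator in~\eqref{eq:posterior}:
\begin{equation}
\label{eq:denominator}
\int_{\mathcal{T}} f_\vt\,d\tPi \ge e^{-Cc(\vt_0)}f_0.
\end{equation}
For the numerator, put $\alpha = 1/(2C) \le 1/2$ and $m = \int_{\{\Omega\succ0\}} f_\vt\,d\tPi$, so that $\int m(y)\,dy \le 1$.
Lemma~\ref{lem:domination} gives $f_\vt^\alpha \le e^{c(\vt)/2}m^\alpha$ for every $\vt \in \mathcal{T}$.
So, with $\mathcal{A} = \{\vt \in \mathcal{T} : \rho(\vt) \ge M\epsilon_n^2\}$,
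\begin{equation}
\label{eq:split}
\Pi(\mathcal{A} \mid Y) \le e^{Cc(\vt_0)}\left(\frac{m}{f_0}\right)^{\alpha}\int_{\mathcal{A}} e^{c(\vt)/2}\left(\frac{f_\vt}{f_0}\right)^{1-\alpha}d\tPi(\vt).
\end{equation}
Jensen's inequality gives $\E_0(m/f_0)^\alpha \le 1$, and H\"older's inequality gives
\[
\E_0(f_\vt/f_0)^{1-\alpha} = \int f_\vt^{1-2\alpha}\big(\sqrt{f_\vt f_0}\big)^{2\alpha} \le \left(\int\sqrt{f_\vt f_0}\right)^{2\alpha} = e^{-n\rho(\vt)/C}.
\]
A probability is at most its square root.
Taking square roots in~\eqref{eq:split} and applying the Cauchy--Schwarz inequality and Lemma~\ref{lem:moment}, we find
\[
\big(\E_0\Pi(\mathcal{A}\mid Y)\big)^2 \le \big(\E_0\sqrt{\Pi(\mathcal{A}\mid Y)}\big)^2 \le e^{Cc(\vt_0)}\int_{\mathcal{A}} e^{c(\vt)/2 - n\rho(\vt)/C}\,d\tPi(\vt) \le e^{(C_0 - M/C)n\epsilon_n^2}.
\]
Take $M = C(C_0+2)$.
\end{proof}

Contraction in matrix norms follows from a deterministic comparison with $\rho$.

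\begin{theorem}[Contraction of $XB$ and $\Omega$]
\label{thm:norms}
If A1--A5 hold, then for some constant $M_1$,
\[
\sup_{\vt_0}\E_0\Pi\left(\|X(B-B_0)\|_F^2 \ge M_1n\epsilon_n^2 \ \text{ or }\ \|\Omega-\Omega_0\|_F^2 \ge M_1\epsilon_n^2 \mid Y\right) \le e^{-n\epsilon_n^2} \longrightarrow 0.
\]
\end{theorem}

\begin{proof}
Suppose that $\rho = \rho(\vt) < M\epsilon_n^2$, so that $\rho \le 1/40$ for large $n$.
Let $t_1,\dots,t_q$ be the eigenvalues of $\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}$.
The first term in~\eqref{eq:rho} equals $\frac14\sum_k\log\{1 + (t_k-1)^2/(4t_k)\}$, and both terms are non-negative.
Hence
\[
\sum_{k=1}^q\frac{(t_k-1)^2}{4t_k} \le e^{4\rho} - 1 \le 5\rho \le \frac18,
\]
which forces every $t_k$ into $[1/2,2]$.
It follows that $\|\Omega-\Omega_0\|_F^2 \le b_2^{-2}\sum_k(t_k-1)^2 \le 40b_2^{-2}\rho$.
It also follows that $\bar\Sigma \preceq \frac32\Omega_0^{-1} \preceq \frac32b_1I$, so the second term in~\eqref{eq:rho} yields $\|X(B-B_0)\|_F^2 \le 12b_1n\rho$.
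Now apply Theorem~\ref{thm:affinity} and take $M_1 = M\max\{40b_2^{-2}, 12b_1\}$.
\end{proof}

The rate for $B$ itself involves the restricted eigenvalue
\[
\phi^2(s) = \inf\left\{\frac{\|XA\|_F^2}{n\|A\|_F^2} : A \in \R^{p\times q} \text{ has between $1$ and $s$ non-zero entries}\right\}.
\]
Counting only the entries of $A$ that exceed $\delta_\beta$ in absolute value could only decrease the infimum, so the next result covers that convention as well.

\begin{corollary}[Contraction of $B$]
\label{cor:B}
If A1--A5 hold, then for some constants $C'$ and $M'$,
\[
\sup_{\vt_0}\E_0\Pi\left(\|B-B_0\|_F^2 \ge \frac{M'\epsilon_n^2}{\phi^2(C's^\star)} \,\Big|\, Y\right) \le 2e^{-n\epsilon_n^2} \longrightarrow 0.
\]
\end{corollary}

\begin{proof}
Let $t = 2(C_0+1)n\epsilon_n^2$.
By~\eqref{eq:denominator}, Fubini's theorem, Markov's inequality and Lemma~\ref{lem:moment},
\[
\E_0\Pi(c(\vt) > t \mid Y) \le e^{Cc(\vt_0)}\,\tPi(c(\vt) > t) \le e^{C_0n\epsilon_n^2 - t/2} = e^{-n\epsilon_n^2}.
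\]
In view of Theorem~\ref{thm:norms}, we may therefore suppose that $\nu_\beta \le t/\log(pq) \le 2(C_0+1)s^\star$ and that $\|X(B-B_0)\|_F^2 < M_1n\epsilon_n^2$.

Let $U$ keep the entries of $B$ that lie in $[-\delta_\beta,\delta_\beta]$ and be zero elsewhere.
Then $B - U - B_0$ has at most $C's^\star$ non-zero entries, where $C' = 2C_0+3$.
By~\eqref{eq:narrow}, both $\|U\|_F$ and $n^{-1/2}\|XU\|_F$ are at most $n^{-1/2} \le \epsilon_n$.
Moreover $\phi = \phi(C's^\star) \le 1$, because some column of $X$ has norm at most $\sqrt{n}$.
Thus
\[
\phi\,\|B-B_0\|_F \le \|U\|_F + n^{-1/2}\|X(B-U-B_0)\|_F < (\sqrt{M_1}+2)\,\epsilon_n,
\]
and we take $M' = (\sqrt{M_1}+2)^2$.
\end{proof}

\subsection{Comparison with known results}
\label{sec:comparison}

Theorems~\ref{thm:affinity} and~\ref{thm:norms} and Corollary~\ref{cor:B} imply the results with the same numbers in \citet{Shen2022}.
We now indicate what has become of each part of their proof.

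\textbf{The denominator.}
Their Lemma 1 bounds the prior mass of a set defined by the Kullback--Leibler divergence and variance, which controls the denominator with high probability.
Our estimate~\eqref{eq:box-mass} shares its standard idea of using the slab for large entries and the spike for small ones.
But the comparison~\eqref{eq:box-likelihood} holds for every data set, so no divergence calculation or exceptional event is needed.

\textbf{The numerator.}
Their Lemmas 2--6 concern the normalizing constant of the truncated prior, the posterior dimension, a sieve, packing numbers and tests.
In our proof of Theorem~\ref{thm:affinity}, all five are replaced by a second use of Lemma~\ref{lem:domination} and the integral in Lemma~\ref{lem:moment}.
A dimension bound appears only in Corollary~\ref{cor:B}, where it is an instance of Markov's inequality.

\textbf{The sieve.}
Dispensing with a sieve also avoids a problem in their Lemma 4, which asserts that a set on which $\|\Omega\|_1 \le 8C_3q$, for a constant $C_3$, has prior probability near one.
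Under $\Pi$, given all the other entries, $\omega_{1,1}$ is a shifted exponential variable with rate $\xi_1$.
Hence $\Pi(\omega_{1,1} \le 8C_3q) \le 8C_3q\xi_1$, which tends to zero under A5.
A proof along those lines would need a larger sieve.

\subsection{Removing the eigenvalue restriction}
\label{sec:floor}

\citet{Deshpande2019} required only that $\Omega$ be positive definite.
Let $\Pi_+$ be $\tPi$ conditioned on $\Omega \succ 0$.

\begin{corollary}
The expected posterior probabilities in Theorems~\ref{thm:affinity} and~\ref{thm:norms} and Corollary~\ref{cor:B} still tend to zero, uniformly in $\vt_0$, when $\Pi$ is replaced by $\Pi_+$.
\end{corollary}

\begin{proof}
The proofs above use $\tau$ only through $n^{-2} \le \tau < (1-3/n)/b_1$, so they apply with $\tau = n^{-2}$.
Make this choice, and let $\mathcal{S} = \{\Omega \succ 0\}\setminus\mathcal{T}$.
Since $\Pi_+(\mathcal{A}\mid Y) \le \Pi(\mathcal{A}\mid Y) + \Pi_+(\mathcal{S}\mid Y)$ for every $\mathcal{A}$, it suffices to bound the last term.

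Let $G$ be the event $\|Y-XB_0\|_F \le n$.
Markov's inequality gives $\P_0(G^c) \le b_1q/n$.
For $\vt \in \mathcal{S}$, choose a unit vector $v$ with $v^\top\Omega^{-1}v \ge n^2$.
Under $f_\vt$, the $n$ entries of $(Y-XB_0)v$ are independent normal variables with variance at least $n^2$.
On $G$ they all lie in $[-n,n]$, so $\int_G f_\vt \le (2/\pi)^{n/2}$.
By~\eqref{eq:denominator} and A3,
\[
\E_0\Pi_+(\mathcal{S}\mid Y) \le b_1q/n + e^{C_0n\epsilon_n^2}(2/\pi)^{n/2} \longrightarrow 0. \qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discussion}

Once the two lemmas are available, the proof of Theorem~\ref{thm:affinity} uses neither normality nor sparsity.
It applies whenever the likelihoods are dominated by the prior mixture with a multiplier that is moderate at the truth and has a moderate prior moment of some fixed positive order.
The order may be small, which is why we never need to track the exponents in~\eqref{eq:poly}.
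The price is a large constant $M$.

Like \citet{Shen2022}, we have held $\theta$ and $\eta$ fixed and taken the spikes to be very narrow.
The Beta hyperpriors and milder spikes used in practice are not covered.
Our results concern the posterior distribution, and we make no claim about the posterior mode or the de-biased confidence intervals built from it.

\end{document}
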